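\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{A Short Proof of the Conversion Theorem\\ for Dual-Feasible Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of K\"oppe and Wang that converts minimal
Gomory--Johnson functions into maximal and extreme Dual-Feasible Functions.
Extremality follows, for classical and general functions at once, by looking
at the first and the last maximizer of a perturbation. The Interval Lemma is
not needed, and the hypothesis $b>3$ on the right-hand side is relaxed to the
sharp threshold $b>2$.
\end{abstract}

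\section{Introduction}

Many bounds and cutting planes in integer optimization come from applying one
function to every coefficient of a knapsack constraint. Let $D=[0,1]$ or
$D=\R$. In the terminology of the monograph \cite{book}, a function
$\phi\colon D\to D$ is a \emph{Dual-Feasible Function} (DFF) if
$\sum_i\phi(x_i)\le1$ whenever finitely many numbers $x_i\in D$ satisfy
$\sum_i x_i\le1$. It is called \emph{classical} (cDFF) for $D=[0,1]$ and
\emph{general} (gDFF) for $D=\R$. Such functions were applied to bin packing
by Lueker \cite{lueker} and to cutting stock by Vanderbeck \cite{vanderbeck}.

A DFF is \emph{maximal} if no other DFF on the same domain lies pointwise above
it. It is \emph{extreme} if, in addition, it is not a proper convex combination
of two distinct maximal DFFs. The main theorem of K\"oppe and Wang
\cite[Theorem~2.1]{kw17} produces functions of both kinds from the
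cut-generating functions of Gomory and Johnson \cite{gj}.

The substantial part of that theorem is extremality. The proof in \cite{kw17}
uses the characterizations of maximal DFFs, a two-dimensional complex of
additive faces, the covered components supplied by the Gomory--Johnson 2-Slope
Theorem, and the Interval Lemma on bounded solutions of Cauchy's equation. The
classical case takes a further covering argument with squares. For gDFFs,
K\"oppe and Wang later proved a 2-slope theorem directly
\cite[Theorem~11]{kw18}, and this is the simplest earlier argument known to us.
It relies on the superadditivity of maximal gDFFs, applies the Interval Lemma
once for each slope, and then solves for the slopes and the possible jumps. It
does not give the classical case, because extremality can be lost under
restriction to $[0,1]$. (We compare with the arXiv texts of \cite{kw17,kw18};
we have not consulted the later journal account \cite{kw22}.)

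In Section~\ref{s:conversion}, we prove the whole theorem from the definition
of a DFF and the basic properties \eqref{e:pi} of minimal functions. The saving
comes from never having to show that a perturbation is piecewise linear. We
only show that its nonzero increments over short steps of equal length, each
inside a linear piece of the DFF, are all the same. A perturbation would have
to go up to its first maximizer and down from its last one, and this is then
impossible. The argument serves both domains and needs only $b>2$ in the
classical case. In Section~\ref{s:range}, we check that this threshold cannot
be lowered.

Several ingredients are not ours. The conversion formula, the computations
behind maximality and part~(i), and the reduction to $[0,\frac12]$ by symmetry
come from \cite{kw17}. Monotonicity is used to handle the slope $0$ in both
\cite{kw17} and \cite{kw18}. Passing tight inequalities on to a perturbation,
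and comparing each piece with a piece next to an integer point, are ideas from
the proof of the 2-Slope Theorem \cite{gj}; see also \cite{survey}. What we add
is the use of maximizers, in the manner of Rolle's theorem, in place of the
Interval Lemma and the slope equations, together with one choice of tight
inequalities that works on both domains.

\section{Conversion of Gomory--Johnson functions}
\label{s:conversion}

Fix $b>0$ with $b\notin\Z$. A function $\pi\colon\R\to\R_+$ is a \emph{valid
Gomory--Johnson function} for the right-hand side $b$ if
$\sum_r\pi(r)\,y(r)\ge1$ for every finitely supported $y\colon\R\to\Z_+$ with
$\sum_r r\,y(r)\in b+\Z$. It is \emph{minimal} if no other valid function lies
pointwise below it. We quote one result, due to Gomory and Johnson \cite{gj}
(see \cite[Theorem~2.6]{survey}): a minimal function satisfies, for all
$x,y\in\R$,
\begin{equation}\label{e:pi}
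\begin{gathered}
\pi(0)=0,\qquad \pi(x+1)=\pi(x),\\
\pi(x+y)\le\pi(x)+\pi(y),\qquad \pi(x)+\pi(b-x)=1 .
\end{gathered}
\end{equation}
A \emph{piecewise linear} function has finitely many breakpoints in each
bounded interval and is affine on the open intervals between them. It may be
discontinuous.

The following is \cite[Theorem~2.1]{kw17}, with $b>2$ in place of $b>3$.

\begin{theorem}\label{thm:main}
Let $\pi$ be a piecewise linear minimal Gomory--Johnson function for the
right-hand side $b$, and suppose that $\pi$ is right-continuous at $0$. Put
\[
\phi_\lambda(x)=\frac{bx-\lambda\pi(bx)}{b-\lambda},\qquad x\in\R .
\]
There is a $\delta>0$ such that, whenever $0<\lambda<\delta$, the function
$\phi_\lambda$ is a maximal gDFF and $\phi_\lambda|_{[0,1]}$ is a maximal cDFF.
Moreover:
\begin{enumerate}
\item[(i)] The functions $\pi$ and $\phi_\lambda$ have the same number of
different slopes. If $b>1$, so does $\phi_\lambda|_{[0,1]}$.
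\item[(ii)] Suppose that $\pi$ is continuous with exactly two slopes, that its
positive slope $s$ satisfies $sb>1$, and that $\lambda=1/s$. Then
$\phi_\lambda$ is an extreme gDFF. If $b>2$, then $\phi_\lambda|_{[0,1]}$ is an
extreme cDFF.
\end{enumerate}
\end{theorem}

\begin{proof}
By right-continuity, there is an $s_0$ with $\pi(x)=s_0x$ for small $x\ge0$.
For any $x\ge0$ and large $n$, subadditivity gives
$\pi(x)\le n\pi(x/n)=s_0x$. In particular $1=\pi(b)\le s_0b$, so
$\delta:=1/s_0$ lies in $(0,b]$. Let $\phi=\phi_\lambda$, where
$0<\lambda\le\delta$ and $\lambda<b$. (We allow $\lambda=\delta$ for the sake
of part~(ii).) By \eqref{e:pi}, $\phi$ is superadditive, and
\begin{equation}\label{e:sym}
\phi(0)=0,\qquad \phi(x)+\phi(1-x)=1 .
\end{equation}
For $x\ge0$, the bound $\pi(bx)\le s_0bx$ gives $\phi(x)\ge0$. Being
superadditive, $\phi$ is therefore nondecreasing, and so it maps $[0,1]$ into
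itself. If $\sum_ix_i\le1$, then
$\sum_i\phi(x_i)\le\phi(\sum_ix_i)\le\phi(1)=1$. Thus $\phi$ is a DFF on either
domain. It is maximal, because a DFF $g\ge\phi$ satisfies
\[
g(x)\le1-g(1-x)\le1-\phi(1-x)=\phi(x).
\]

\smallbreak
\noindent\emph{Part (i).}
A piece $I$ of $\pi$ with slope $\sigma$ corresponds to the piece $\frac1bI$ of
$\phi$ with slope $b(1-\lambda\sigma)/(b-\lambda)$, and this expression is
injective in $\sigma$. By periodicity, every slope of $\pi$ occurs in $[0,1]$.
Hence every slope of $\phi$ occurs in $[0,\frac1b]$, which lies in $[0,1]$ if
$b>1$.

\smallbreak
\noindent\emph{Part (ii).}
Since $\pi\ge0=\pi(1)$, the slope of $\pi$ just to the left of $1$ is
nonpositive. The two slopes of $\pi$ are thus this one and $s=s_0$. So
$\lambda=\delta<b$, and $\phi$ is maximal on both domains. It is continuous,
and by the formula in part~(i) its slopes are $0$ and some $t>0$. Call an
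interval \emph{flat} or \emph{rising} if $\phi$ is affine on it with slope $0$
or $t$, respectively. Put $p=1/b$. Then $[p-\epsilon,p]$ is rising for some
$\epsilon\in(0,p]$, and the periodicity of $\pi$ gives
$\phi(x+p)=\phi(x)+\phi(p)$ for all $x$.

Let $D=\R$, or let $D=[0,1]$ and $b>2$. The DFFs on $D$ form a convex set, so
it suffices to show that $\psi=0$ whenever $\phi+\psi$ and $\phi-\psi$ are both
DFFs on $D$. For such a $\psi$, the definition of a DFF says that
\begin{equation}\label{e:slack}
\Bigl|\sum_i\psi(x_i)\Bigr|\le1-\sum_i\phi(x_i)
\qquad\text{if $x_i\in D$ and $\sum_ix_i\le1$.}
\end{equation}
We apply this to a few small families, using \eqref{e:sym} each time. The
families $(1)$ and $(x,1-x)$ give $\psi(1)=0$ and $\psi(1-x)=-\psi(x)$, whence
$\psi(0)=\psi(\frac12)=0$. For $x\le y$, the family $(x,1-y)$ then gives
\[
|\psi(y)-\psi(x)|\le\phi(y)-\phi(x).
\]
So $\psi$ is continuous, and it is constant on flat intervals.

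Next let $[x,x+h]$ be rising, with $0<h\le\epsilon$. If $D=[0,1]$, assume also
that $[x,x+h]\subseteq[0,\frac12]$, and recall that $p<\frac12$ in this case.
The two families
\[
(x,\;p,\;1-x-p)\qquad\text{and}\qquad(x+h,\;p-h,\;1-x-p)
\]
lie in $D$ and have sum $1$. The values of $\phi$ on the first add up to
$\phi(x+p)+\phi(1-x-p)=1$. The same holds for the second, where one value has
gained $th$ and another has lost $th$. By \eqref{e:slack}, the values of $\psi$
add up to $0$ on each family. Subtracting, we find that
\begin{equation}\label{e:step}
\psi(x+h)-\psi(x)=\psi(p)-\psi(p-h)=:d(h)
\end{equation}
does not depend on $x$.

Suppose that $\psi$ is not identically zero on $[0,\frac12]$. Replacing $\psi$
by $-\psi$ if necessary, we may assume that its maximum there is positive. Let
$u$ and $v$ be the first and the last point of $[0,\frac12]$ at which the
maximum is attained, so that $0<u\le v<\frac12$. For small $h\in(0,\epsilon]$,
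each of the intervals $[u-h,u]$ and $[v,v+h]$ lies in $[0,\frac12]$ and is flat
or rising. By the choice of $u$ and $v$,
\[
\psi(u)-\psi(u-h)\;>\;0\;>\;\psi(v+h)-\psi(v).
\]
Hence neither interval is flat, and \eqref{e:step} yields $d(h)>0>d(h)$, a
contradiction. Therefore $\psi=0$ on $[0,\frac12]$, and on $[0,1]$ because
$\psi(1-x)=-\psi(x)$. This settles the classical case.

Finally, let $D=\R$. As $\phi(0)<\phi(\frac12)$, there is a rising interval
inside $[0,\frac12]$, so \eqref{e:step} shows that $d(h)=0$ for all small $h$.
By \eqref{e:step} again, $\psi$ is constant on every rising interval, as it is
on every flat one. Thus $\psi=0$ on $\R$.
\end{proof}

\section{Range of the right-hand side}
\label{s:range}

The hypothesis $b>2$ served only to keep the two families of size three inside
$[0,1]$. Nevertheless, the classical statement in part~(ii) fails for every
$b\in(1,2)$. The counterexample is the Burdett--Johnson function
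$\phi_{BJ,1}(\,\cdot\,;b)$. The extremality of this and other particular
families is studied in \cite{rietz,book}, and the failure for $1<b<2$ is
recorded in \cite[Appendix~F]{kw17}. We include a direct verification, which
plays no role in the proof above.

\begin{example}
Let $1<b<2$, and let $\pi$ be the Gomory mixed-integer function, that is, the
$\Z$-periodic function that interpolates linearly between $\pi(0)=0$,
$\pi(b-1)=1$ and $\pi(1)=0$. It is minimal \cite{gj} and has two slopes, with
$s=1/(b-1)$ and $sb>1$. Put $a=1-1/b\in(0,\frac12)$. The function
$\phi=\phi_{1/s}|_{[0,1]}$ equals $0$ on $[0,a]$, has slope $t=1/(1-2a)>1$ on
$[a,1-a]$, and equals $1$ on $[1-a,1]$.

Take a nonzero $1$-Lipschitz function $\psi$ that vanishes outside $(a,1-a)$
and satisfies $\psi(1-x)=-\psi(x)$ and $|\psi|\le a/3$, such as a small zigzag
centered at $\frac12$. The functions $\phi\pm\psi$ are nondecreasing, vanish on
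$[0,a]$, and satisfy \eqref{e:sym}. We check that they are superadditive at any
$x,y\ge0$ with $x+y\le1$. If $\min\{x,y\}\le a$, this follows from
monotonicity. Otherwise $x,y\in(a,1-a)$. Write $\nabla g=g(x+y)-g(x)-g(y)$. If
$x+y\le1-a$, then $\nabla\phi=ta\ge|\nabla\psi|$. If $x+y>1-a$, then
\[
\nabla\phi=t(1-x-y)\ge|\psi(1-y)-\psi(x)|=|\nabla\psi| .
\]
As in the first paragraph of the proof of Theorem~\ref{thm:main}, it follows
that $\phi\pm\psi$ are maximal cDFFs. So $\phi$ is not extreme, although it is
the restriction of an extreme gDFF.
\end{example}

\end{document}
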